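\documentclass[conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Speed Thresholds for Continuous Noise-robust Rigid Formation Protocols on a Hyperboloid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast followers must move if a rigid formation around a leader of speed at most one on $\HH^n$, $n\ge2$, is to tolerate small errors in the measured leader path. The parallel-transport protocol of Shukla \emph{et al.} needs speed $\cosh r$ for offsets of length $r$. We consider every protocol that orients the formation as a continuous function of the measured path, with any memory or preview, each follower acting on its own measurement. If such a protocol moves all offsets of length $r$ at speed at most $S<e^r$, then worst-case errors of size $\delta$ make any two of these followers collide in time $O(1/\delta)$. At speed $e^r$, a memoryless protocol keeps each follower within $e^r\delta$ of its place forever. We also find the exact thresholds for a leader confined to a ball, for the root-mean-square speed of isotropic finite formations, and for the peak speed of every finite formation on $\HH^2$. For the triangle simulated by Shukla \emph{et al.}, robustness raises the peak speed from $1.34$ to $1.99$.
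\end{abstract}

\section{Introduction}\label{sec:intro}
In leader-follower formation control, each agent holds a prescribed offset from a moving leader. In Euclidean space the offset can be a constant vector. The follower then moves exactly as fast as the leader, and its position error equals its measurement error. A curved space has no constant vectors, so a protocol must also decide how the offsets turn.

Cooperative control on the hyperboloid $\HH^n$ has been studied for flocking \cite{ahn} and rendezvous \cite{li}. Recently, Shukla \emph{et al.} \cite{shukla} gave a tracking law for double-integrator agents and used it to hold a formation. Their offsets are parallel along the leader's path, and a virtual target at distance $r$ moves at most $\cosh r$ times as fast as the leader \cite[Corollary 1]{shukla}. They leave robustness to measurement noise open.

Equation (29) of \cite{shukla} writes the offset as $P_{x_L(0)}^{x_L(t)}\xi_i^*(0)$, which can be read in two ways. Transport along the leader's path is what the speed bound uses, but it accumulates holonomy, and with it measurement error. Transport along the geodesic from the starting point accumulates nothing, but needs speed $e^r$. It is natural to look for a compromise, such as parallel transport with a slow correction of the drift. We prove that, among continuous rigid protocols serving all offsets of length $r$, no compromise lowers the speed $e^r$ at all.

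Related effects are known in Euclidean space, where inconsistent measurements make formations drift or rotate \cite{mou,inconsistent}. The choice between horizontal lifts, which have holonomy, and global sections is noted for tracking on homogeneous spaces in \cite[Remark 2]{welde}. It also underlies the repeatability problem for redundant manipulators \cite{shamir}, where optimal repeatable strategies have been sought \cite{roberts}. For a fixed frame field on a disc of radius $R$ in $\HH^2$, Stokes' theorem gives the classical lower bound area/perimeter $=\tanh(R/2)$ on the turning rate. That argument does not cover protocols with memory, and it relies on rotations commuting, which fails for $n\ge3$. We use a fixed-point argument instead. One ingredient, turning uniform continuity into a homotopy of bounded width, comes from the work of Calder, Siegel and Williams \cite{calder,siegel}. We know of no earlier lower bound on follower speed forced by this kind of robustness.

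For continuous rigid protocols, worst-case noise and followers that do not communicate, the contributions are the following:
\begin{itemize}
\item If the leader stays in a ball of radius $R\le\infty$ in $\HH^n$, the least peak speed over all offsets of length $r$ that allows robustness is $\cosh r+\tanh(R/2)\sinh r$. Memory and preview do not lower it.
\item For isotropic finite formations in any dimension, we find the least root-mean-square speed. For an unconfined leader, even this average exceeds $\cosh r$.
\item For any finite formation on $\HH^2$ and an unconfined leader, the least peak speed is $\min_{|\zeta|=1}\max_j|\zeta-z_j|/(1-|z_j|)$, where $z_j$ are the followers' Poincar\'e coordinates about the leader.
\item Below each threshold, noise of size $\delta$ destroys the formation in time $O(1/\delta)$. The protocol of \cite{shukla} survives for a time of exactly this order.
\end{itemize}

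Section~\ref{sec:prelim} collects the geometric tools, and Section~\ref{sec:problem} defines protocols and thresholds. Section~\ref{sec:main} treats $\HH^n$, and Section~\ref{sec:plane} treats arbitrary shapes on $\HH^2$. Section~\ref{sec:num} evaluates the results for the formation simulated in \cite{shukla}, and Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries on Hyperbolic Space}\label{sec:prelim}
Let $n\ge2$ and $\HH^n=\{x\in\RR^{n,1}:\ip{x}{x}_M=-1,\ x_0>0\}$, where $\ip{\cdot}{\cdot}_M$ is the Minkowski product. We fix $o=(1,0,\dots,0)$ and identify $T_o\HH^n$ with $\RR^n$, whose product and norm are $\ip{\cdot}{\cdot}$ and $|\cdot|$. The operator norm is $\|\cdot\|$. The closed ball of radius $R$ about $o$ is $B_R$, and $B_\infty=\HH^n$.

For a unit vector $Z\in T_x\HH^n$ we have $\exp_x(rZ)=x\cosh r+Z\sinh r$. Parallel transport along the geodesic from $y$ to $x$ is
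\begin{equation}\label{eq:P}
P_y^x\xi=\xi+\frac{\ip{x}{\xi}_M}{1-\ip{x}{y}_M}\,(x+y).
\end{equation}
We call $F(x)=P_o^x$ the \emph{radial frame}. The next computation is standard; compare \cite[Section 38]{deturck}.

\begin{lemma}\label{lem:radial}
Fix $y$ and $\xi\in T_y\HH^n$, and let $x(t)$ have velocity $v$. Put $\rho=d(x,y)$ and $Z=P_y^x\xi$, and let $\nu$ be the unit vector at $x$ pointing away from $y$ (any unit vector if $\rho=0$). Then
\begin{equation}\label{eq:DZ}
\frac{DZ}{dt}=\tanh\frac\rho2\,\big(\ip{Z}{\nu}_M\,v-\ip{Z}{v}_M\,\nu\big).
\end{equation}
\end{lemma}
\begin{proof}
Write \eqref{eq:P} as $Z=\xi+\mu(x+y)$. Then $\mu=\tanh(\rho/2)\ip{Z}{\nu}_M$ and $\dot\mu=\ip{Z}{v}_M/(1+\cosh\rho)$. Now take the tangential part of $\dot Z=\mu v+\dot\mu(x+y)$, using that the tangential part of $x+y$ is $-\nu\sinh\rho$.
\end{proof}

For $s\in[0,1]$ let $c_s(x)=\exp_o(s\log_ox)$. The polar form $d\rho^2+\sinh^2\!\rho\,|du|^2$ of the metric shows that $c_s$ is $1$-Lipschitz and that
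\begin{equation}\label{eq:scale}
d(c_s(x),c_{s'}(x))\le R\,|s-s'|\qquad(x\in B_R).
\end{equation}
We also use Schauder's theorem, which contains Brouwer's.

\begin{lemma}\cite{granas}\label{lem:schauder}
A continuous map of a nonempty compact convex subset of a normed space into itself has a fixed point.
\end{lemma}

\section{Robust Formation Problem Formulation}\label{sec:problem}
We scale time so that the leader's speed bound is one. For $R\in(0,\infty]$ and a horizon $H>0$, let $\Gamma(R,H)$ be the set of $1$-Lipschitz paths $\gamma:[0,H]\to B_R$ with $\gamma(0)=o$. It carries the distance $d_\infty(\gamma,\gamma')=\max_t d(\gamma(t),\gamma'(t))$. A path with $\gamma(H)=o$ is a \emph{loop}.

\begin{definition}\label{def:protocol}
A \emph{protocol} assigns to each $\gamma\in\Gamma(R,H)$ linear isometries $E_\gamma(t):\RR^n\to T_{\gamma(t)}\HH^n$, absolutely continuous in $t$ and jointly continuous in $(\gamma,t)$, with $E_\gamma(0)=I$. It is \emph{memoryless} if $E_\gamma(t)$ depends only on the point $\gamma(t)$.
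\end{definition}
A protocol may use the whole path, including its future, and may be designed for a particular horizon and noise level. Follower $j\in\{1,\dots,N\}$ has an offset of length $r_j>0$ and unit direction $q_j\in\RR^n$. Its virtual target is
\begin{equation}\label{eq:target}
x_j^\gamma(t)=\exp_{\gamma(t)}\big(r_jE_\gamma(t)q_j\big).
\end{equation}
Thus the formation is rigid when all followers use the same path.

The \emph{twist} of the frame is the pair
\[
a=E_\gamma^{-1}\dot\gamma,\qquad W=E_\gamma^{-1}\frac{DE_\gamma}{dt},
\]
where $|a|\le1$ and $W$ is skew-symmetric. The ambient derivative of $E_\gamma q$ is $E_\gamma Wq+\ip{a}{q}\gamma$. Hence the speed $\sigma_{r,q}(a,W)$ of the virtual target with offset $(r,q)$ satisfies
\begin{equation}\label{eq:speed}
\sigma_{r,q}^2=|a\cosh r+Wq\sinh r|^2-\ip{a}{q}^2\sinh^2 r.
\end{equation}
The \emph{parallel protocol} of \cite{shukla} is $W\equiv0$, and it has $\sigma_{r,q}\le\cosh r$.

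\begin{assumption}\label{ass:noise}
The leader's path $\gamma$ lies in $\Gamma(R,H)$. Follower $j$ knows only an estimate $\gamma_j\in\Gamma(R,H)$ with $d_\infty(\gamma,\gamma_j)\le\delta$, and it occupies $x_j^{\gamma_j}(t)$. Its \emph{error} is $d(x_j^{\gamma_j}(t),x_j^\gamma(t))$.
\end{assumption}
Tracking of the virtual targets is thus taken to be perfect, so the failures found below cannot be blamed on the tracking law.

\begin{definition}\label{def:fragile}
A protocol is \emph{$\delta$-fragile} if, for all unit vectors $q,q'$, there are loops $\gamma,\gamma'\in\Gamma(R,H)$ with
\[
d_\infty(\gamma,\gamma')\le\delta,\qquad E_\gamma(H)q=E_{\gamma'}(H)q'.
\]
\end{definition}
Under a $\delta$-fragile protocol, any two followers with equal offset lengths can be made to collide at time $H$, even if one of them measures the leader exactly. Taking $q'=-q$, any follower can also be sent to the opposite side of the leader, with error $2r_j$.

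Given a function $J(a,W)$, a protocol has \emph{cost at most $S$} if $J(a,W)\le S$ for every path and almost every time.

\begin{definition}\label{def:threshold}
A number $S^*$ is the \emph{threshold} of $J$ in $B_R$ if both of the following hold.
\begin{itemize}
\item[(U)] One memoryless protocol has cost at most $S^*$ and errors at most $e^{r_j}\delta$, for all $H$ and $\delta$.
\item[(L)] For each $S<S^*$ there is a constant $C$ such that, whenever $0<\delta\le1$ and $H\ge C/\delta$, every protocol on $\Gamma(R,H)$ of cost at most $S$ is $\delta$-fragile.
\end{itemize}
\end{definition}

\section{Speed Thresholds in $\HH^n$}\label{sec:main}
In this section all offsets have the same length $r$. We call a formation \emph{isotropic} if $\sum_jq_j=0$ and $\frac1N\sum_jq_jq_j^\top=I/n$. Regular polygons in the plane, regular simplices and cubes are examples.

\begin{theorem}\label{thm:main}
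Let $n\ge2$, $r>0$, $R\in(0,\infty]$ and $\tau=\tanh(R/2)$, with $\tau=1$ for $R=\infty$. For protocols as in Definition~\ref{def:protocol}, under Assumption~\ref{ass:noise}, the following hold.
\begin{itemize}
\item[(i)] The peak speed $\max_{|q|=1}\sigma_{r,q}$ has threshold
\[
S^*=\cosh r+\tau\sinh r .
\]
\item[(ii)] For an isotropic formation, the root-mean-square speed $(\frac1N\sum_j\sigma_{r,q_j}^2)^{1/2}$ has threshold
\[
S^*=\Big(1+\frac{n-1+2\tau^2}{n}\,\sinh^2r\Big)^{1/2}.
\]
\item[(iii)] Let $R=\infty$, and let every unit vector be within an angle $\alpha<\pi/2$ of some $q_j$. For the cost $\max_j\sigma_{r,q_j}$, (U) holds with the value $e^r$, and (L) holds with the value $(1+(e^{2r}-1)\cos\alpha)^{1/2}$.
\end{itemize}
In each case (U) is attained by $E_\gamma(t)=F(\gamma(t))$.
\end{theorem}

All three lower bounds come from the next lemma. It says that a robust frame must at times turn the leader's direction of travel at rate $\tanh(R/2)$. Spinning about that direction is no substitute.

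\begin{lemma}\label{lem:core}
Let $0<R<\infty$, and let $\mathcal C$ be a compact set of twists such that
\begin{equation}\label{eq:slow}
|Wa|<\tanh(R/2)\quad\text{if }(a,W)\in\mathcal C,\ |a|=1 .
\end{equation}
There is a constant $C$ such that, for $0<\delta\le1$ and $H\ge C/\delta$, every protocol on $\Gamma(R,H)$ whose twists lie in $\mathcal C$ almost everywhere is $\delta$-fragile.
\end{lemma}

\begin{proof}
The leader will move on the sphere $\partial B_R$ so that the outward normal, seen in the formation's frame, chases a reference direction. A fixed point will make the reference end opposite to the normal, and \eqref{eq:slow} will show that this cannot happen.

Put $\kappa=1/\sinh R=\coth R-\tanh(R/2)$. By \eqref{eq:slow} and compactness, there are $\lambda>\kappa$ and $\varepsilon\in(0,1)$ such that, on $\mathcal C$,
\begin{equation}\label{eq:margin}
|a|^2\ge1-\varepsilon^2\ \Longrightarrow\ |a|^2\coth R-|Wa|\ge\lambda .
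\end{equation}
Let $L=1+\max_{\mathcal C}\|W\|$, and write $E_\gamma(t)=F(\gamma(t))G_\gamma(t)$ with $G_\gamma(t)\in SO(n)$. By \eqref{eq:DZ} the radial frame turns at rate at most one, so $G_\gamma$ is $L$-Lipschitz in $t$. It depends continuously on $\gamma$ in the uniform norm. Set
\[
C=2R+\frac{2LR+(2R+3)\pi}{\lambda-\kappa},
\]
$K=\lceil R/\delta\rceil$ and $T=H-2R$. Since $2K+1\le(2R+3)/\delta$, the condition $H\ge C/\delta$ gives
\begin{equation}\label{eq:budget}
2LR+(2K+1)\pi+\kappa T\le\lambda T .
\end{equation}
Suppose that Definition~\ref{def:fragile} fails for some pair $q,q'$.

\noindent\textbf{A short path from the absence of collisions:}
For a loop $\gamma$ and $k=0,\dots,K$, let $g_k\in SO(n)$ be the frame at time $H$ assigned to the loop $c_{k/K}\circ\gamma$. Then $g_K=G_\gamma(H)$, and $g_0$ does not depend on $\gamma$. By \eqref{eq:scale}, consecutive loops are within distance $\delta$, so $g_kq\ne g_{k-1}q'$.

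The points $g_kq$ and $-g_{k-1}q'$ of the unit sphere are therefore not antipodal. They are joined by a unique shortest arc, which depends continuously on them. From its end we continue to $g_{k-1}q$, along the image under $g_{k-1}$ of one fixed shortest arc from $-q'$ to $q$. We do this for $k=K,\dots,1$, and finish with a fixed shortest arc from $g_0q$ to $-q$.

Traverse each of these $2K+1$ arcs at constant speed in time $\pi$. This gives a $1$-Lipschitz path $y_\gamma$ on the unit sphere, of duration $(2K+1)\pi$, from $G_\gamma(H)q$ to $-q$. It depends continuously on $\gamma$.

\noindent\textbf{A family of leader paths:}
Let $t_0=R$ and $t_1=R+T$. Let $\mathcal B$ be the set of $(L+\lambda)$-Lipschitz maps from $[t_0,t_1]$ to the closed unit ball of $\RR^n$. It is convex, and it is compact in the uniform norm by the Arzel\`a--Ascoli theorem. For $b\in\mathcal B$, solve
\begin{equation}\label{eq:u}
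\dot u=\kappa\,(b-\ip{b}{u}u),\qquad u(t_0)=q .
\end{equation}
Then $|u|=1$ and $|\dot u|\le\kappa$. Define
\[
\gamma(t)=\begin{cases}
\exp_o(tq),&0\le t\le t_0,\\
\exp_o(Ru(t)),&t_0\le t\le t_1,\\
\exp_o((H-t)u(t_1)),&t_1\le t\le H.
\end{cases}
\]
On the middle interval $\gamma=(\cosh R,u\sinh R)$, and so
\begin{equation}\label{eq:gdot}
\dot\gamma=F(\gamma)\,(b-\ip{b}{u}u).
\end{equation}
Thus $\gamma$ is a loop in $\Gamma(R,H)$. By Gr\"onwall's inequality, $u$ and $\gamma$ depend continuously on $b$.

\noindent\textbf{The reference direction:}
Write $G=G_\gamma$ and $p(t)=G(t)^\top u(t)$. Then $E_\gamma p=F(\gamma)u$ is the outward unit normal of $\partial B_R$. The following four paths, in order, lead from $p(t_0)$ to $-p(t_1)$:
\begin{enumerate}
\item $G(t)^\top q$, with $t$ running from $t_0$ down to $0$;
\item $G(H)^\top y_\gamma$, which goes from $q$ to $-G(H)^\top q$;
\item $-G(H)^\top u(t)$, with $t$ running from $t_0$ to $t_1$;
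\item $-G(t)^\top u(t_1)$, with $t$ running from $H$ down to $t_1$.
\end{enumerate}
After affine changes of parameter that do not depend on $b$, they are $1$-Lipschitz on intervals of lengths $LR$, $(2K+1)\pi$, $\kappa T$ and $LR$. Concatenate them and rescale the parameter affinely to $[t_0,t_1]$. By \eqref{eq:budget}, the result is a $\lambda$-Lipschitz path $\beta$ of unit vectors with
\begin{equation}\label{eq:ends}
\beta(t_0)=p(t_0),\qquad\beta(t_1)=-p(t_1).
\end{equation}
It depends continuously on $b$. Hence $b\mapsto G\beta$ is a continuous map of $\mathcal B$ into itself. By Lemma~\ref{lem:schauder}, we may choose $b$ with $b=G\beta$.

\noindent\textbf{The contradiction:}
For this $b$, put $\phi=\ip{\beta}{p}=\ip{b}{u}$ on $[t_0,t_1]$. By \eqref{eq:gdot},
\[
a=\beta-\phi p,\qquad\ip{a}{p}=0,\qquad|a|^2=1-\phi^2 .
\]
The outward normal is $(\sinh R,u\cosh R)$, and its derivative is $\dot\gamma\coth R$. In the frame $E_\gamma$ this reads $\dot p+Wp=a\coth R$. Since $W$ is skew-symmetric, almost everywhere
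\begin{align*}
\dot\phi&=\ip{\dot\beta}{p}+\ip{a+\phi p}{a\coth R-Wp}\\
&=\ip{\dot\beta}{p}+|a|^2\coth R+\ip{Wa}{p}\\
&\ge-\lambda+|a|^2\coth R-|Wa| .
\end{align*}
By \eqref{eq:margin}, $\dot\phi\ge0$ at almost every time at which $|\phi|\le\varepsilon$. The Lipschitz function $\phi$ therefore cannot pass from $\varepsilon$ down to $-\varepsilon$. But \eqref{eq:ends} gives $\phi(t_0)=1$ and $\phi(t_1)=-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For an isotropic formation, averaging \eqref{eq:speed} gives the mean-square speed
\begin{equation}\label{eq:rms}
|a|^2+\frac{\sinh^2r}{n}\big((n-1)|a|^2+\operatorname{tr}W^\top W\big).
\end{equation}

\noindent\textbf{Upper bounds:}
By \eqref{eq:DZ}, the radial frame at $\exp_o(\rho u)$, $|u|=1$, has $W=\tanh(\rho/2)(au^\top-ua^\top)$. In $B_R$ this gives $\|W\|\le\tau|a|$ and $\operatorname{tr}W^\top W\le2\tau^2|a|^2$. The cost bounds follow from \eqref{eq:speed} and \eqref{eq:rms}. Moreover $\sigma_{r,q}\le e^r|a|$ everywhere, so the map $x\mapsto\exp_x(rF(x)q)$ is $e^r$-Lipschitz. This is the error bound in (U).

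\noindent\textbf{Lower bounds:}
Fix $S$ below the value claimed for (L), and let
\[
\mathcal C=\{(a,W):|a|\le1,\ J(a,W)\le S\}.
\]
In each case the directions that enter $J$ span $\RR^n$. So \eqref{eq:speed} bounds $W$, and $\mathcal C$ is compact. We claim that $|Wa|<\tau$ if $(a,W)\in\mathcal C$ and $|a|=1$. We may assume $Wa\ne0$.

For (i), take $q=-Wa/|Wa|$. Then $\ip{a}{q}=0$ and $\ip{a}{Wq}=|Wa|$. Taking the component along $a$ in \eqref{eq:speed} gives $S\ge\cosh r+|Wa|\sinh r$, which proves the claim.

For (ii), write $W$ in an orthonormal basis that starts with $a$. Its first row and first column give $\operatorname{tr}W^\top W\ge2|Wa|^2$, and the claim follows from \eqref{eq:rms}.

For (iii), put $a_\perp=a-\ip{a}{q}q$ and rearrange \eqref{eq:speed} as
\[
\sigma_{r,q}^2=|a|^2+(e^{2r}-1)\ip{a}{Wq}+|a_\perp-Wq|^2\sinh^2r .
\]
Some $q_j$ has $\ip{a}{Wq_j}=\ip{-Wa}{q_j}\ge|Wa|\cos\alpha$. Thus $S^2\ge1+(e^{2r}-1)|Wa|\cos\alpha$, and $|Wa|<1$.

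If $R<\infty$, Lemma~\ref{lem:core} now gives (L). If $R=\infty$, compactness gives \eqref{eq:slow} for some finite radius $R'$, and we apply the lemma to the restriction of the protocol to $\Gamma(R',H)$.
\end{proof}

In particular, the parallel protocol is $\delta$-fragile on horizons of order $1/\delta$, however small the ball that confines the leader. It does survive for a time of this order, so the horizon in (L) cannot be shortened by more than a constant factor for any budget $S$ that this protocol meets.

\begin{proposition}\label{prop:life}
Under the parallel protocol and Assumption~\ref{ass:noise}, a follower with offset length $r$ has error at most $(e^r+t\sinh r)\delta$ at time $t$.
\end{proposition}
\begin{proof}
Let $d_\infty(\gamma,\gamma')\le\delta$. The fields $Z=E_\gamma q$ and $Z'=E_{\gamma'}q$ are parallel along their paths. Put $V=P_{\gamma'(t)}^{\gamma(t)}Z'$. Apply \eqref{eq:DZ} to each moving endpoint in turn, using $P_y^x=(P_x^y)^{-1}$. This bounds the norm of $DV/dt$ by $2\tanh(\delta/2)\le\delta$. The angle between $V$ and $Z$ is therefore at most $\delta t$, and
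\[
d(\exp_\gamma(rZ),\exp_\gamma(rV))\le\delta t\sinh r .
\]
The Lipschitz bound for the radial frame, centered now at $\gamma'(t)$, gives $d(\exp_\gamma(rV),\exp_{\gamma'}(rZ'))\le e^r\delta$. Add the two bounds.
\end{proof}

\section{Formations of Arbitrary Shape in $\HH^2$}\label{sec:plane}
In the plane, the peak-speed threshold can be found for every finite formation, with no symmetry and with unequal offset lengths. Identify $\RR^2$ with $\mathbb C$, so that $W$ is multiplication by $\ii\omega$ with $\omega\in\RR$. In the Poincar\'e disc centered at the leader, follower $j$ is at $z_j=\tanh(r_j/2)\,q_j$.

\begin{theorem}\label{thm:plane}
Let $n=2$ and $R=\infty$. For protocols as in Definition~\ref{def:protocol}, under Assumption~\ref{ass:noise}, the cost $\max_j\sigma_{r_j,q_j}$ has threshold
\begin{equation}\label{eq:stolz}
S^*=\min_{|\zeta|=1}\ \max_{1\le j\le N}\frac{|\zeta-z_j|}{1-|z_j|}.
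\end{equation}
\end{theorem}

\begin{proof}
\textbf{The speed limits as ellipses:}
Let $z_j^*=z_j/|z_j|^2$, and for $S\ge1$ define
\begin{align*}
\psi_j(\zeta)&=\tfrac12\big(|\zeta-z_j|+|\zeta-z_j^*|\big)\sinh r_j,\\
\mathcal E_j&=\{\zeta\in\mathbb C:\psi_j(\zeta)\le S\}.
\end{align*}
This filled ellipse has center $q_j\coth r_j$. Its semi-axes are $S/\sinh r_j$ along $q_j$ and $\sqrt{S^2-1}/\sinh r_j$ along $\ii q_j$.

For $|a|=1$, put $b_1=\ip{\ii a}{q_j}$ and $b_2=\ip{\ii a}{\ii q_j}$. Then \eqref{eq:speed} becomes $\sigma_{r_j,q_j}^2=b_2^2+(\omega\sinh r_j-b_1\cosh r_j)^2$. Hence $\sigma_{r_j,q_j}\le S$ is equivalent to
\[
|\omega-b_1\coth r_j|\le\frac{\sqrt{S^2b_1^2+(S^2-1)b_2^2}}{\sinh r_j}.
\]
This interval is the range of $\ip{\ii a}{\cdot}$ on $\mathcal E_j$. So, for $|a|=1$,
\begin{equation}\label{eq:ellipse}
\sigma_{r_j,q_j}\le S\iff\omega\in\{\ip{\ii a}{\zeta}:\zeta\in\mathcal E_j\}.
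\end{equation}

Let $|\zeta|=1$. Then $|\zeta-z_j^*|=|\zeta-z_j|/|z_j|$. Together with $\sinh r_j=2|z_j|/(1-|z_j|^2)$, this gives
\begin{equation}\label{eq:circle}
\psi_j(\zeta)=\frac{|\zeta-z_j|}{1-|z_j|}\in[1,e^{r_j}].
\end{equation}
The function $s\mapsto\psi_j(s\zeta)$ is convex, and its derivative at $s=1$ is
\[
\frac{\sinh r_j}{2}\cdot\frac{(1+|z_j|)(1-\ip{\zeta}{q_j})}{|\zeta-z_j|}\ge0 .
\]
It is therefore nondecreasing for $s\ge1$, and
\begin{equation}\label{eq:outside}
\max_j\psi_j(\zeta)\ge S^*\qquad\text{whenever }|\zeta|\ge1 .
\end{equation}

\noindent\textbf{Upper bound:}
Take positively oriented half-plane coordinates $(X,Y)$ with $o=(0,1)$. The upward direction at $o$ may be chosen freely. Let $U$ be the frame that sends $1$ to $e_1=Y\partial_X$ and $\ii$ to $e_2=Y\partial_Y$. It satisfies $\nabla_{e_1}e_1=e_2$ and $\nabla_{e_2}e_1=0$.

Write $\dot\gamma=Uh$ and $E_\gamma=Ue^{\ii\theta}$. Here the real angle $\theta$ is continuous in $(\gamma,t)$, and its initial value $\theta_0$ is fixed. The upward direction in the formation's frame is $p(\theta)=\ii e^{-\ii\theta}$, and
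\begin{equation}\label{eq:theta}
a=e^{-\ii\theta}h,\qquad\omega=\dot\theta+\operatorname{Re}h=\dot\theta+\ip{\ii a}{p(\theta)} .
\end{equation}
Choose the upward direction at $o$ to be a minimizer $\zeta$ in \eqref{eq:stolz}, and keep $\theta$ constant. This protocol is memoryless and has $\omega=\ip{\ii a}{\zeta}$. By \eqref{eq:ellipse} and homogeneity, $\sigma_{r_j,q_j}\le\psi_j(\zeta)|a|$. With \eqref{eq:circle}, this proves both parts of (U).

\noindent\textbf{Headings that force a rotation:}
Let $S<S^*$. If $S<1$, a leader on a unit-speed geodesic forces $SH\ge H-2r_1$. No protocol of cost at most $S$ then exists for large $H$. So assume $S\ge1$, and for $|h|=1$ define the continuous function
\[
f(\theta,h)=\min_j\ \max_{\zeta\in\mathcal E_j}\ \ip{\ii e^{-\ii\theta}h}{\zeta-p(\theta)} .
\]
By \eqref{eq:ellipse} and \eqref{eq:theta}, a protocol of cost at most $S$ satisfies
\begin{equation}\label{eq:f}
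-f(\theta,-h)\le\dot\theta\le f(\theta,h)
\end{equation}
at almost every time at which $|h|=1$. Along every path it also satisfies $|\dot\theta|\le L:=1+(S+\cosh r_1)/\sinh r_1$.

We claim that, for each $\theta$, the convex hull of the points $(\operatorname{Im}h,f(\theta,h))$, $|h|=1$, meets the ray $\{0\}\times(-\infty,0)$. Otherwise a line separates the two sets. It is not vertical, since $\operatorname{Im}h$ takes both signs. So for some real $\mu$ and all unit $h$,
\[
f(\theta,h)\ge\mu\operatorname{Im}h=\ip{\ii e^{-\ii\theta}h}{\ii\mu\,p(\theta)} .
\]
Thus the point $(1+\ii\mu)p(\theta)$ lies in every supporting half-plane of every $\mathcal E_j$, and hence in every $\mathcal E_j$. Its modulus is at least one, which contradicts \eqref{eq:outside}.

For each $\theta$, then, some finite mixture of headings has mean vertical component zero and negative mean value of $f$. The same mixture works for nearby $\theta$. A partition of unity on $\RR/2\pi\mathbb Z$ gives finitely many unit headings $h_k$, continuous $2\pi$-periodic weights $w_k\ge0$ of sum one, and $\eta>0$, such that for all $\theta$
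\begin{equation}\label{eq:mix}
\begin{gathered}
\textstyle\sum_kw_k(\theta)\operatorname{Im}h_k=0,\\
\textstyle\sum_kw_k(\theta)f(\theta,h_k)\le-2\eta .
\end{gathered}
\end{equation}

\noindent\textbf{Two loops with distant final angles:}
We realize the mixtures by fast switching, as is usual for relaxed controls. Choose $\Delta\in(0,1]$ so that $|f(\theta,h)-f(\theta',h)|\le\eta$ whenever $|\theta-\theta'|\le L\Delta$. In a \emph{slot} with parameter $\vartheta$, the leader uses the headings $h_k$ in order, for the times $w_k(\vartheta)\Delta$. Since $\frac{d}{dt}\log Y=\operatorname{Im}h$, a slot ends at its starting height. If $\theta=\vartheta$ when the slot starts, then \eqref{eq:f} and \eqref{eq:mix} show that $\theta$ falls by at least $\eta\Delta$ during it.

During $m$ consecutive slots starting at $o$, we have $|\log Y|\le1$ and $|X|\le em$. The leader thus stays within distance
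\[
\rho=1+2\operatorname{arsinh}(em/2)
\]
of $o$. Since $\rho$ grows logarithmically in $m$, we can fix $m$ with $m\eta\Delta-L\rho\ge1$. A \emph{round} consists of $m$ slots and a return to $o$ along a geodesic, at constant speed, in time $\rho$. It lasts $T_0=m\Delta+\rho$.

Let the leader perform $A=\lfloor H/T_0\rfloor$ rounds and then rest at $o$. This loop lies in $B_\rho$ and depends continuously on the $mA$ slot parameters. Map these parameters to the values of $\theta$ at the starts of the slots. This is a continuous map of the cube $[\theta_0-LH,\theta_0+LH]^{mA}$ into itself, so it has a fixed point by Lemma~\ref{lem:schauder}. For the corresponding loop $\gamma_-$, every round lowers $\theta$ by at least one. Hence
\[
\theta_{\gamma_-}(H)\le\theta_0-A+LT_0 .
\]
The headings $-h_k$ and the left inequality in \eqref{eq:f} give, in the same way, a loop $\gamma_+$ in $B_\rho$ with $\theta_{\gamma_+}(H)\ge\theta_0+A-LT_0$.

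\noindent\textbf{Fragility:}
Put $\gamma^s=c_{-s}\circ\gamma_-$ for $s\in[-1,0]$ and $\gamma^s=c_s\circ\gamma_+$ for $s\in[0,1]$. The function $\Theta(s)=\theta_{\gamma^s}(H)$ is continuous, and $\Theta(1)-\Theta(-1)\ge2(A-LT_0)$. Let $K=\lceil\rho/\delta\rceil$. The constants $L$, $\rho$ and $T_0$ depend only on $S$ and the formation. So, for a suitable $C$, the conditions $H\ge C/\delta$ and $\delta\le1$ imply $A-LT_0\ge2\pi K$.

Divide $[-1,1]$ into $2K$ equal intervals. Across one of them, say $[s_0,s_1]$, the function $\Theta$ gains at least $2\pi$. By \eqref{eq:scale}, $d_\infty(\gamma^s,\gamma^{s_0})\le\delta$ on this interval. By the intermediate value theorem, $e^{\ii(\Theta(s)-\Theta(s_0))}$ takes every unit value there, including $q'/q$ for any given $q,q'$. The protocol is therefore $\delta$-fragile.
\end{proof}

For a regular $N$-gon of radius $r$, the best $\zeta$ in \eqref{eq:stolz} is opposite to the midpoint of a side. This gives
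\begin{equation}\label{eq:polygon}
S^*=\Big(1+(e^{2r}-1)\cos^2\frac{\pi}{2N}\Big)^{1/2}.
\end{equation}

\section{Numerical Examples}\label{sec:num}
We take the formation simulated in \cite{shukla}: three equally spaced followers at distance $r=0.8$ from a leader on $\HH^2$.

\subsection{The Cost of Robustness}
Table~\ref{tab} evaluates Theorem~\ref{thm:main} and \eqref{eq:polygon} for an unconfined leader. A robust triangle needs a peak speed about $49\%$ higher than that of the parallel protocol.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Cost & Parallel protocol & Threshold\\
\hline
Root-mean-square, triangle & $1.181$ & $1.478$\\
Peak, triangle & $1.337$ & $1.991$\\
Peak, all offsets & $1.337$ & $2.226$\\
\hline
\end{tabular}
\caption{Follower speed per unit leader speed, $r=0.8$}
\label{tab}
\end{table}

\subsection{An Explicit Collision}
Let the leader move radially to the circle of radius $1$ about $o$, go round it $30$ times, and return, all at unit speed. This loop $\gamma$ takes time $2+60\pi\sinh1\approx223.5$. Let one follower use the estimate $c_s\circ\gamma$, where $\cosh s=\cosh1-1/90$, and let the others measure exactly. The measurement error is $1-s\approx0.0095$.

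By the Gauss--Bonnet theorem, the final parallel frames of the two loops differ by the angle $60\pi(\cosh1-\cosh s)=2\pi/3$. Under the parallel protocol, the follower therefore lands exactly on a neighbor that should be about $1.42$ away. Under the memoryless protocol of Theorem~\ref{thm:plane}, its error stays below $0.02$.

\section{Conclusion}\label{sec:conc}
The speed bound $\cosh r$ of \cite{shukla}, taken over all offsets of length $r$, cannot be combined with lasting robustness to worst-case measurement noise by any continuous rigid protocol. For an unconfined leader the least speed that allows robustness is $e^r$ in every dimension $n\ge2$, and a memoryless protocol attains it. Exact thresholds were also obtained for isotropic formations in the root-mean-square sense and for all finite planar formations.

For the peak speed of a finite formation with $n\ge3$, we have only the bounds of Theorem~\ref{thm:main}, and the exact value is open. The lower bounds use Lipschitz leader paths with no limit on acceleration. They do not cover discontinuous protocols, formations that may deform, or followers that exchange information. It would be useful to know how much communication is needed to recover the speed $\cosh r$.

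\section*{Tool use}
This manuscript was prepared by an AI assistant. The numbers in Section~\ref{sec:num} come from closed formulas; no simulation was run.

\end{document}
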